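\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\Dh}{D_{\mathrm{H}}}
\newcommand{\Db}{D_{\mathrm{B}}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{Hybrid Storage Is Within a Tight Factor of Two of Optimal for Single-Round Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user privately retrieves one of $M\geq 2$ long messages, in a single round, from $N\geq 2$ non-colluding databases, each of which has room for a fraction $\mu$ of the library. For this setting, Banawan, Arasli and Ulukus proposed a hybrid of MDS coding and partial replication. We find the largest factor by which their scheme can be improved when the storage may be \emph{nonlinear} and may \emph{mix the messages}. For all $N$, $M$ and $\mu$, no scheme downloads less than half as much as the hybrid scheme at equal storage, and the hybrid scheme does as well as any scheme if it is given twice the storage. Neither constant can be lowered. We also answer their question of whether the download cost $1+\frac{1}{N\mu}+\cdots+\frac{1}{(N\mu)^{M-1}}$ is achievable for every $\mu\in[\frac1N,1]$: it is if and only if $M\leq 2N-1$. The main tool is a converse showing that the optimal download cost $D^*$ satisfies $(M-D^*)^2\leq M(M-1)(N\mu-1)(D^*-1)$.
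\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which one. When every database holds the whole library, Sun and Jafar \cite{SJ} showed that the least download per desired symbol is $f(N)$, where
\begin{align}
f(s)=1+\frac1s+\cdots+\frac{1}{s^{M-1}}.
\end{align}

Full replication is expensive, which motivates limiting each database to a fraction $\mu$ of the library. The cost $f(N\mu)$ is achieved at $\mu=\frac1K$ by coding each message with an $(N,K)$ MDS code \cite{BU}, and at $\mu=\frac tN$ by uncoded partial replication \cite{AKT}. Banawan, Arasli and Ulukus \cite{BAU} combine the two into a \emph{hybrid scheme}, which achieves $f(N\mu)$ at every $\mu=\frac{t}{KN}$ with $1\leq K\leq t\leq N$ and uses memory sharing in between. They ask whether general schemes can achieve the whole \emph{benchmark curve} $f(N\mu)$. The hybrid scheme is linear and codes each message separately, and both restrictions are known to cost something. Codes that mix the messages do better for various parameters \cite{CHY,SJmulti,ST,GZT,XSLF}, and nonlinear codes improve on linear ones for $N=M=2$ \cite{TSC}.

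The closest earlier results on unrestricted storage are \cite{Tian} and \cite{GZT}. Tian \cite{Tian} gives lower bounds aimed at the two ends of the storage-download tradeoff. Guo, Zhou and Tian \cite{GZT} strengthen these bounds and give a \emph{regime-wise} approximation. It determines the download cost within a factor of two when $N\mu\geq2$, and the storage within a factor of two when the download cost is at least $2f(N)$. In each case the quantity being approximated is already within a factor of two of its unconstrained minimum. They single out the complementary cases, namely the download cost at low storage and the storage at low download cost, as the difficult ones. There the quantity of interest can be arbitrarily many times its unconstrained minimum, and we know of no earlier constant-factor characterization.

In this paper, we work in the single-round model of \cite{BAU} with no restriction on the storage functions. We show that the hybrid scheme is within a factor of two of optimal in download cost, and separately in storage, for all $N$, $M$ and $\mu$. Both constants are exact. The first is approached as $M$ grows, for each fixed $N$, and the second as $N$ grows, for $M=2$. We then show that the whole benchmark curve is achievable if and only if $M\leq 2N-1$.

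To obtain these results, we prove a quadratic converse that holds for every finite $M$, and we give a storage code that mixes the messages. The converse removes one message at a time, as in \cite{SJ}. It resamples auxiliary variables as in the copy technique of \cite{ZY}, which \cite{Tian} applied to PIR. It also splits the stored data into layers of decreasing redundancy, by analogy with the Harder--Narasimhan filtration \cite{HN}, using convex envelopes as in the study of strong data processing inequalities \cite{AGKN}. The code extends the operating points of Sun and Tian \cite{ST}, and its decoder uses the partial fraction idea of cross subspace alignment \cite{JSJ}.

\section{System Model}
There are $N\geq2$ databases and $M\geq2$ independent messages $W=(W_1,\dots,W_M)$, each uniform on $\Fq^L$. The field may be taken sufficiently large. Database $n$ stores an arbitrary function $Z_n$ of $W$ with
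\begin{align}
H(Z_n)\leq \mu ML,\qquad \tfrac1N\leq\mu\leq1,
\end{align}
where entropies are in $q$-ary units.

To retrieve $W_\theta$, the user draws queries $Q_{1:N}^{[\theta]}$ independently of $W$. Database $n$ returns $A_n^{[\theta]}$, a fixed function of $Q_n^{[\theta]}$ and $Z_n$. Privacy requires that, for each $n$, the law of $Q_n^{[\theta]}$, and hence that of $(Q_n^{[\theta]},A_n^{[\theta]},W)$, does not depend on $\theta$. Reliability requires
\begin{align}
H(W_\theta|Q_{1:N}^{[\theta]},A_{1:N}^{[\theta]})=o(L),\qquad \theta\in[M].
\end{align}
A download cost $D$ is achievable at $\mu$ if some sequence of such schemes with $L\to\infty$ has $\sum_n H(A_n^{[\theta]})\leq DL+o(L)$. The infimum of the achievable costs is $D^*(\mu)$. Clearly $1\leq D^*(\mu)\leq M$. Memory sharing achieves the segment between any two achievable pairs $(\mu,D)$.

The benchmark curve is $\Db(\mu)=f(N\mu)$. The cost $\Dh(\mu)$ of the hybrid scheme \cite[Theorem~1]{BAU} is the piecewise linear interpolation of $\Db$ at the points $N\mu=t/K$, where $1\leq K\leq t\leq N$ are integers. Both functions are convex and decreasing, and $\Dh\geq\Db$. Throughout, we write
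\begin{align}
m=M-1,\qquad \rho=N\mu-1,\qquad r=M\rho .
\end{align}
Thus the databases together have room for $M+r$ messages.

We use two known lower bounds. The first is $D^*(\mu)\geq f(N)$ \cite{SJ}. The second is \cite[Theorem~1]{Tian}:
\begin{align}\label{tian}
D^*(\mu)\geq M-(N-1)r.
\end{align}
It is stated there for zero error, so we note why it holds here. By reliability, $Q_n^{[\theta]}$, $A_n^{[\theta]}$ and the contents of the other databases determine $W_\theta$ up to entropy $o(L)$. By privacy, they then determine every message up to entropy $o(L)$. Hence $H(A_n^{[\theta]})+(N-1)\mu ML\geq ML-o(L)$, and summing over $n$ gives \eqref{tian}.

\section{Motivating Example}
Table~\ref{tab} compares the three costs for $N=6$. Its last column follows from \eqref{tian} and Theorems~\ref{thm-converse} and~\ref{thm-code} below.

\begin{table}[h]
\centering
\caption{Download costs for $N=6$}
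\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & $\mu$ & hybrid $\Dh$ & benchmark $\Db$ & optimum $D^*$\\
\hline
$2$ & $5/12$ & $1.40$ & $1.40$ & between $1.208$ and $1.25$\\
$11$ & $2/11$ & $8.36$ & $7.39$ & $6$\\
$101$ & $55/303$ & $58.67$ & $12.22$ & $56$\\
$101$ & $20/101$ & $11.64$ & $6.32$ & $6$\\
\hline
\end{tabular}
\end{table}

The first row is the running example of \cite{BAU}. Mixing the two messages lowers the cost from $\frac75$ to $\frac54$. The hybrid scheme needs $\mu=\frac23$, which is $1.6$ times the storage, to reach $\frac54$.

In the second row, $M=2N-1$ and $r=1$. As a function of $r$, the benchmark curve leaves the point $(0,M)$ with slope $-\frac{M-1}{2}=-5$. This is the steepest slope that \eqref{tian} permits, and it is achieved. With more messages, the curve starts too steeply. The third row shows a point where it lies far below the optimum.

In the last row, the storage is slightly below $\mu=\frac15$, which the $(6,5)$ MDS code requires. The hybrid scheme must leave a fraction $\frac{6}{101}$ of every message without redundancy. Downloading all of these parts costs $6$, and retrieving the rest of the desired message costs almost $6$ more. The optimal scheme pays $6$ in total. We will see that the ratio, which is close to two here, never exceeds two.

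\section{Main Results}
All statements refer to the single-round model above, with $N,M\geq2$. The first result says how far the hybrid scheme can be improved.

\begin{theorem}\label{thm-two}
For all $N$, $M$ and $\mu\in[\frac1N,1]$,
\begin{align}
\Dh(\mu)&\leq 2D^*(\mu),\label{two-download}\\
\Dh(\min\{2\mu,1\})&\leq D^*(\mu).\label{two-storage}
\end{align}
Both constants are best possible. For each fixed $N$, the supremum of $\Dh(\mu)/D^*(\mu)$ over $M$ and $\mu$ equals $2$. For each $\lambda\in[1,2)$, we have $\Dh(\lambda\mu)>D^*(\mu)$ when $M=2$, $\mu=\frac12$ and $N>\frac{2}{2-\lambda}$.
\end{theorem}

The second result answers the question in \cite[Remark~3]{BAU}.

\begin{theorem}\label{thm-curve}
The inequality $D^*(\mu)\leq \Db(\mu)$ holds for all $\mu\in[\frac1N,1]$ if and only if $M\leq 2N-1$.
\end{theorem}

These rest on the following converse and construction.

\begin{theorem}\label{thm-converse}
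For all $N$, $M$ and $\mu$, the cost $D=D^*(\mu)$ satisfies
\begin{align}\label{quad}
(M-D)^2\leq r(M-1)(D-1).
\end{align}
Equivalently, $x=D-1$ is positive and $r+2\geq \frac mx+\frac xm$.
\end{theorem}

\begin{theorem}\label{thm-code}
For integers $1\leq K<t\leq N$ with $K\leq M-1$, a linear zero-error scheme achieves
\begin{align}
\mu=\frac{M-1}{M}\cdot\frac{t}{KN},\qquad D=\frac{t}{t-K}.
\end{align}
At this point, $r+1=m(t-K)/K$ and $D=1+m/(r+1)$.
\end{theorem}

We prove Theorems~\ref{thm-code}, \ref{thm-converse}, \ref{thm-two} and~\ref{thm-curve} in Sections~\ref{sec-code}, \ref{sec-converse}, \ref{sec-two} and~\ref{sec-curve}, respectively. Some remarks come first.

\begin{remark}
Neither ingredient of the hybrid scheme satisfies Theorem~\ref{thm-two} alone. For $M\geq N\geq3$, Theorem~\ref{thm-code} with $(t,K)=(N,N-1)$ has cost $N$ at a point with $\rho\leq\frac12$, where the uncoded scheme of \cite{AKT} costs at least $M/2$. For $M=2$ and $N=16$, it gives $D^*(\frac38)\leq 1+\frac1{11}$, while memory sharing among the $(N,K)$ MDS schemes of \cite{BU} costs $1+\frac{3}{32}>1+\frac1{11}$ at $\mu=\frac34$.
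\end{remark}

\begin{remark}
For $t$ and $K$ as in Theorem~\ref{thm-code}, let $S^*$ be the least total storage $NM\mu$ at which the cost $\frac{t}{t-K}$ is achievable. Theorems~\ref{thm-converse} and~\ref{thm-code} give
\begin{align}
(M-1)\frac tK-1<S^*\leq (M-1)\frac tK .
\end{align}
Thus, at these costs, the storage of all databases together is determined to within one message. In addition, for $M\geq N$, the choice $(t,K)=(N,N-1)$ and memory sharing show that \eqref{tian} is an equality for $0\leq r\leq\frac{M-N}{N-1}$. We do not determine $D^*(\mu)$ exactly in general.
\end{remark}

\begin{remark}
The points of Theorem~\ref{thm-code} with $M=2$, and those with $(t,K)=(M+1,M-1)$, are already achieved by the codes of \cite{ST} combined with the round-robin argument of \cite{GZT}. In particular, the example showing that the constant in \eqref{two-storage} cannot be lowered is from \cite{ST}. What is new there is that no example does better.
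\end{remark}

\section{Proposed Joint Storage Scheme}\label{sec-code}
In this section, we prove Theorem~\ref{thm-code}. We first use databases $1,\dots,t$ only. Let $d=t-K$ and $L=Kd$. Choose distinct field elements $x_n$ for $n\in[t]$ and $\alpha_{\theta,i}$ for $(\theta,i)\in[M]\times[L]$. Write $W_\theta(i)$ for the $i$th symbol of $W_\theta$.

\subsection{Storage Phase}
For each $i\in[L]$, let $P_i$ be the polynomial of degree at most $K$ with
\begin{align}
P_i(\alpha_{\theta,i})=W_\theta(i),\qquad \theta=1,\dots,K+1,
\end{align}
and put $T_{\theta,i}=P_i$ for these $\theta$. Split the remaining $(M-K-1)L$ pairs $(\theta,i)$ into $b=d(M-K-1)$ groups of size $K$. For the $l$th group, let $R_l$ be the polynomial of degree less than $K$ with $R_l(\alpha_{\theta,i})=W_\theta(i)-P_i(\alpha_{\theta,i})$ for every pair in the group, and put $T_{\theta,i}=P_i+R_l$ for these pairs. In all cases,
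\begin{align}
\deg T_{\theta,i}\leq K,\qquad T_{\theta,i}(\alpha_{\theta,i})=W_\theta(i).
\end{align}
Database $n$ stores all the values $P_i(x_n)$ and $R_l(x_n)$. These are $L+b=mL/K$ symbols.

\subsection{Retrieval Phase}
Fix a partition of $[L]$ into $K$ blocks of size $d$. For each block $I$, the user draws independent uniform $\gamma_i\in\Fq\setminus\{0\}$ for $i\in I$ and $\lambda_l\in\Fq$ for $l\in[b]$, and forms
\begin{align}
\Psi(x)=\sum_{i\in I}\frac{\gamma_i\,T_{\theta,i}(x)}{x-\alpha_{\theta,i}}+\sum_{l=1}^{b}\lambda_lR_l(x).
\end{align}
The value $\Psi(x_n)$ is a linear combination of the symbols of database $n$. The user sends the coefficients and receives this value.

For privacy, note that the coefficients of $P_i(x_n)$, $i\in I$, are $\gamma_i/(x_n-\alpha_{\theta,i})$. They are independent and uniform on $\Fq\setminus\{0\}$. Given them, the coefficients of $R_l(x_n)$ are independent and uniform on $\Fq$. Hence the law of the query does not depend on $\theta$.

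For reliability, note that $\Psi(x)\prod_{i\in I}(x-\alpha_{\theta,i})$ is a polynomial of degree at most $K+d-1=t-1$, so the $t$ answers determine it. Its value at $\alpha_{\theta,i}$ is a known nonzero multiple of $W_\theta(i)$. The user thus obtains $d$ desired symbols from $t$ downloaded symbols.

Finally, as in \cite[Lemma~1]{GZT}, split each message into $N$ parts and apply the scheme to each part with a different cyclic shift of the databases. This spreads the total storage of $mt/K$ messages evenly and proves Theorem~\ref{thm-code}.

\section{Converse Proof}\label{sec-converse}
In this section, we prove Theorem~\ref{thm-converse}. Fix the storage functions, the answer functions and the query laws of a scheme. We run this scheme on an \emph{arbitrary} distribution $p$ of $W$ on $\Fq^{ML}$, with the queries still independent of $W$. Define the following continuous functions of $p$:
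\begin{gather}
z=\sum_n H(Z_n),\qquad v=H(Z_{1:N}),\qquad a=\sum_n H(A_n^{[\theta]}|Q_n^{[\theta]}),\\
h_\theta=H(A_{1:N}^{[\theta]}|Q_{1:N}^{[\theta]}),\qquad e=\sum_{\theta} H(W_\theta|Q_{1:N}^{[\theta]},A_{1:N}^{[\theta]}).
\end{gather}
By privacy, $a$ does not depend on $\theta$, whatever $p$ is.

An \emph{auxiliary} is a finite random variable $U$ such that $(U,W)$ is independent of the queries. Its \emph{posteriors} are the conditional laws of $W$ given the values of $U$. For each function $g$ above, let $g(U)$ be the average of $g$ over the posteriors, which amounts to conditioning every entropy on $U$. Put $\Delta g(U)=g-g(U)\geq0$. Since $h_\theta-h_\theta(W_\theta)=I(W_\theta;A_{1:N}^{[\theta]}|Q_{1:N}^{[\theta]})$, we have
\begin{align}\label{basic}
a\geq h_\theta\geq H(W_\theta)-e+h_\theta(W_\theta).
\end{align}

\subsection{Layering the Storage}
The first lemma bounds the interference term $h_\theta(W_\theta)$. Informally, it splits the stored data into layers, where a layer at position $\xi$ behaves like a code of rate $\xi$.

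\begin{lemma}\label{lem-layer}
Fix $p$, $\theta$ and $\epsilon>0$. There are a finitely supported measure $\nu$ on $[0,1)$ of total mass $z$ and a piecewise constant family of auxiliaries $U_\tau$, $\tau\in[0,1)$, each of which determines $W_\theta$, such that
\begin{gather}
z(U_\tau)=\int_{\xi>\tau}d\nu(\xi),\qquad v(U_\tau)\geq\int_{\xi>\tau}\xi\,d\nu(\xi),\label{layer1}\\
\int\xi\,d\nu(\xi)\geq v-H(W_\theta)-\epsilon,\label{layer2}\\
h_\theta(W_\theta)\geq\int_0^1a(U_\tau)\,d\tau.\label{layer3}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Call a distribution \emph{$\tau$-stable} if, under it, $\tau\Delta z(U)\leq\Delta v(U)$ for every auxiliary $U$. We claim that a $\tau$-stable distribution also satisfies
\begin{align}\label{stable}
\tau\Delta a(U)\leq\Delta h_\theta(U)\qquad\text{for every } U.
\end{align}
To see this, fix a realization of the queries, so that each answer $A_n$ is a function of $Z_n$. Generate $U'$ from $A_{1:N}$ through the conditional law of $U$ given $A_{1:N}$. Then $(A_{1:N},U')$ has the same law as $(A_{1:N},U)$, and $U'$ depends on $W$ only through $A_{1:N}$. Applying stability to $U'$ gives
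\begin{align}
\tau\sum_nI(A_n;U)\leq\tau\sum_nI(Z_n;U')\leq I(Z_{1:N};U')=I(A_{1:N};U).
\end{align}
Averaging over the queries gives \eqref{stable}.

Take a positive integer $J\geq z/\epsilon$ and put $V_0=W_\theta$. For $i=1,\dots,J$, choose $V_i$ to minimize $\frac iJz(V)-v(V)$ among the auxiliaries $V$ that determine $V_{i-1}$. The minimum is attained by Carath\'eodory's theorem, since for each value of $V_{i-1}$ it is a value of the convex envelope of a continuous function on a simplex. As $z\geq v$ for every distribution, we may take $V_J=(V_{J-1},W)$, at which all our functions vanish.

Every posterior of $V_i$ is $\frac iJ$-stable. This is trivial for $i=0$. For $i\geq1$, an unstable posterior could be split further, which would lower the minimum. Put $\nu_i=z(V_i)-z(V_{i+1})\geq0$ for $0\leq i<J$. Then
\begin{gather}
\frac iJ\,\nu_i\leq v(V_i)-v(V_{i+1})\leq\frac{i+1}{J}\,\nu_i,\label{steps-v}\\
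h_\theta(V_i)-h_\theta(V_{i+1})\geq\frac iJ\big(a(V_i)-a(V_{i+1})\big).\label{steps-h}
\end{gather}
The left inequality in \eqref{steps-v} is stability. The right one holds because $V_i$ was a candidate for $V_{i+1}$. Inequality \eqref{steps-h} is \eqref{stable} averaged over the posteriors of $V_i$.

Let $\nu$ have mass $\nu_i$ at $i/J$, and an extra mass $z-z(V_0)$ at $0$. Put $U_\tau=V_i$ for $\frac{i-1}{J}\leq\tau<\frac iJ$. The definition of $\nu_i$ and the left side of \eqref{steps-v} give \eqref{layer1}. The right side gives $\int\xi\,d\nu\geq v(W_\theta)-z/J$, which implies \eqref{layer2}. Summing \eqref{steps-h} gives $h_\theta(W_\theta)\geq\frac1J\sum_{i=1}^Ja(V_i)$, which is \eqref{layer3}.
\end{IEEEproof}

\subsection{Induction on the Number of Messages}
Fix a real number $j>1$. For integers $k\geq1$, define
\begin{align}
\kappa=\frac{2}{j+1},\qquad c_k=\kappa+\frac{1-\kappa}{k},\qquad \beta_k=\frac{k-1}{j^2-1},\qquad C_k=c_k+\beta_k,\qquad \tau_k=\frac{\beta_k}{C_k}.
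\end{align}
Note that $0<\kappa<c_k\leq1$ and $0\leq\tau_k<1$.

\begin{lemma}\label{lem-algebra}
For $k\geq2$ and every real $\xi$, we have $(\xi-\tau_k)(C_{k-1}\xi-\beta_{k-1})\geq\kappa\xi-c_k\tau_k$.
\end{lemma}

\begin{IEEEproof}
Put $X=c_k+\beta_{k-1}$, $Y=C_{k-1}\tau_k$ and $\delta=c_k-\kappa$. The difference of the two sides is $C_{k-1}\xi^2-(X+Y-\delta)\xi+\tau_kX$. Its discriminant is
\begin{align}
(X+Y-\delta)^2-4XY=(X-Y+\delta)^2-4X\delta.
\end{align}
Let $u=j+k-1$ and $E=k(j^2-1)$. Then $Ec_k=u^2-k^2$ and $EC_k=u^2-k$. Likewise $(k-1)(j^2-1)C_{k-1}=(u-1)^2-(k-1)$. It follows that
\begin{align}
EX=u^2-2k,\qquad E\delta=(u-k)^2,\qquad EY=k^2\left(1-\frac{2(u-1)}{u^2-k}\right).
\end{align}
Hence $E(X-Y+\delta)=2u(u-k)(u^2-2k)/(u^2-k)$, and
\begin{align}
(X-Y+\delta)^2=4X\delta\,\frac{u^2(u^2-2k)}{(u^2-k)^2}\leq4X\delta.
\end{align}
The discriminant is not positive and $C_{k-1}>0$, which proves the lemma.
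\end{IEEEproof}

Let $\mathcal P_k$ be the set of distributions under which at most $k$ messages are non-constant. It is compact, and it contains all posteriors of its members. Define $\Lambda_1=1$ and $\Lambda_k=(1+\Lambda_{k-1})/(1-\tau_k)$. These constants depend only on $j$ and $k$.

\begin{lemma}\label{lem-main}
For $1\leq k\leq M$ and every $p\in\mathcal P_k$,
\begin{align}\label{lagr}
a+\beta_kz-C_kv+\Lambda_ke\geq0.
\end{align}
\end{lemma}

\begin{IEEEproof}
For $k=1$, we have $\beta_1=0$, $C_1=1$, and $v\leq H(W_\theta)$ for some $\theta$. So \eqref{lagr} follows from \eqref{basic}.

Let $k\geq2$. It suffices to prove \eqref{lagr} at a distribution $p$ that minimizes its left side over $\mathcal P_k$. No posterior of $p$ has a smaller value, and $\Delta e\geq0$. Therefore
\begin{align}\label{extremal}
\Delta a(U)+\beta_k\Delta z(U)\leq C_k\Delta v(U)\qquad\text{for every }U.
\end{align}
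Given $U$ and $n$, generate $U'$ from $Z_n$ through the conditional law of $U$ given $Z_n$. Then
\begin{align}
\Delta v(U')=I(Z_n;U)\leq\Delta z(U'),\qquad \Delta a(U')\geq I(A_n^{[\theta]};U|Q_n^{[\theta]}).
\end{align}
Applying \eqref{extremal} to $U'$ gives $I(A_n^{[\theta]};U|Q_n^{[\theta]})\leq c_kI(Z_n;U)$. Summing over $n$,
\begin{align}\label{local}
\Delta a(U)\leq c_k\Delta z(U)\qquad\text{for every }U.
\end{align}

Choose $\theta$ to maximize $w=H(W_\theta)$, so that $w\geq v/k$, and apply Lemma~\ref{lem-layer}. We bound $a(U_\tau)$ in two ways. For $\tau<\tau_k$, we use \eqref{local} and \eqref{layer1} to get
\begin{align}\label{early}
a(U_\tau)\geq a-c_k\int_{\xi\leq\tau}d\nu(\xi).
\end{align}
For $\tau\geq\tau_k$, we use the fact that the posteriors of $U_\tau$ lie in $\mathcal P_{k-1}$. The induction hypothesis, \eqref{layer1} and $e(U_\tau)\leq e$ give
\begin{align}\label{late}
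a(U_\tau)\geq\int_{\xi>\tau}(C_{k-1}\xi-\beta_{k-1})\,d\nu(\xi)-\Lambda_{k-1}e.
\end{align}
Substituting \eqref{early} and \eqref{late} into \eqref{layer3} and exchanging the integrals,
\begin{align}
h_\theta(W_\theta)\geq\tau_ka+\int G\,d\nu-\Lambda_{k-1}e,\qquad
G(\xi)=\begin{cases}c_k(\xi-\tau_k),&\xi\leq\tau_k,\\ (\xi-\tau_k)(C_{k-1}\xi-\beta_{k-1}),&\xi>\tau_k.\end{cases}
\end{align}
By $c_k\geq\kappa$ and Lemma~\ref{lem-algebra}, $G(\xi)\geq\kappa\xi-c_k\tau_k$ for all $\xi\geq0$. We now use \eqref{basic} and \eqref{layer2}, and let $\epsilon\to0$, to obtain
\begin{align}
a-w+e\geq\tau_ka+\kappa(v-w)-c_k\tau_kz-\Lambda_{k-1}e.
\end{align}
Rearranging and using $w\geq v/k$,
\begin{align}
(1-\tau_k)a+c_k\tau_kz+(1+\Lambda_{k-1})e\geq\kappa v+(1-\kappa)w\geq c_kv.
\end{align}
Dividing by $1-\tau_k=c_k/C_k$ gives \eqref{lagr}.
\end{IEEEproof}

We now complete the proof of Theorem~\ref{thm-converse}. Take a sequence of schemes achieving a cost $D$, and let $p$ be uniform. Then $a\leq DL+o(L)$, $z\leq(M+r)L$ and $e=o(L)$. Also $v\geq ML-e$, since $H(W|Z_{1:N})\leq e$. Lemma~\ref{lem-main} with $k=M$ gives $D+\beta_Mr\geq Mc_M$, that is,
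\begin{align}\label{tangent}
(j^2-1)(D-1)+mr\geq2m(j-1)\qquad\text{for all }j>1.
\end{align}
The same holds for $D=D^*(\mu)$. Letting $j\to\infty$ shows that $x=D-1>0$. If $x<m$, the choice $j=m/x$ gives $r+2\geq\frac mx+\frac xm$, which is \eqref{quad}. If $x=m$, then \eqref{quad} is trivial.

\section{The Gap of the Hybrid Scheme}\label{sec-two}
In this section, we prove Theorem~\ref{thm-two}. Write $D=D^*(\mu)$.

\subsection{Download Cost}
For an integer $k\geq1$, \eqref{quad} and the AM--GM inequality give $2k(M-D)\leq M(D-1)+k^2r$. Equivalently,
\begin{align}\label{ell}
D\geq\ell_k(\rho):=\frac{M(2k+1-k^2\rho)}{M+2k}.
\end{align}
As a function of $\rho$, the cost $\Dh$ equals $M$ at $\rho=0$, and it equals $F_k=f(1+\frac1k)$ at $\rho=\frac1k$ for $1\leq k\leq N-1$. We have
\begin{align}\label{Fk}
F_k<k+1,\qquad F_k\leq\frac{2M(k+1)}{M+2k+1}\leq2\ell_k(1/k).
\end{align}
The first bound is the infinite geometric sum. For the second, put $\omega=\frac{k}{k+1}$ and sum $\omega^i+\omega^{M-i}\leq1+\omega^M$ over $0\leq i<M$. This gives $(1+\omega)F_k\leq M\big(2-(1-\omega)F_k\big)$, which rearranges to the claim.

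We cover the range of $\rho$ by intervals. Since $\Dh$ is convex, an affine lower bound on $2D$ that is at least $\Dh$ at both ends of an interval proves \eqref{two-download} on that interval.

\emph{Case 1: $\rho\geq1$.} Here $\Dh\leq F_1<2\leq2D$.

\emph{Case 2: $\frac1{k+1}\leq\rho\leq\frac1k$ with $1\leq k\leq N-2$.} We use $2\ell_k$. The right end is covered by \eqref{Fk}. At the left end,
\begin{align}
2\ell_k\Big(\frac{1}{k+1}\Big)=\frac{2M}{M+2k}\Big(k+2-\frac1{k+1}\Big).
\end{align}
If $M\leq2(k+1)^2$, cross-multiplying shows that this is at least $\frac{2M(k+2)}{M+2k+2}=2\ell_{k+1}(\frac1{k+1})\geq F_{k+1}$. Otherwise $M\geq8k$, and it is at least $\frac85\cdot\frac56(k+2)>F_{k+1}$.

\emph{Case 3: $0\leq\rho\leq\frac1k$ with $k=N-1$.} If $M\leq2k$, then $2\ell_k(0)\geq M$, and \eqref{Fk} covers the right end. If $M>2k$, we also use \eqref{tian}, which reads $D\geq M(1-k\rho)$. Adding \eqref{ell} and \eqref{tian} with weights $\frac{M+2k}{M}$ and $\frac{M-2k}{M}$ gives
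\begin{align}
2D\geq2k+1-k^2\rho+(M-2k)(1-k\rho).
\end{align}
The right side equals $M+1$ at $\rho=0$ and $k+1>F_k$ at $\rho=\frac1k$. This proves \eqref{two-download}.

For tightness, let $M\geq N$ and take $(t,K)=(N,N-1)$ in Theorem~\ref{thm-code}. Then $D^*\leq N$ at $\rho=(1-\frac NM)\frac{1}{N-1}$. No fraction $t/K$ with $t\leq N$ lies strictly between $1$ and $\frac{N}{N-1}$, so $\Dh$ is affine for $0\leq\rho\leq\frac1{N-1}$. At our point,
\begin{align}
\Dh=\frac NM\cdot M+\Big(1-\frac NM\Big)N\Big(1-\Big(1-\frac1N\Big)^M\Big),
\end{align}
which tends to $2N$ as $M\to\infty$.

\subsection{Storage Cost}
If $\mu\geq\frac12$, then \eqref{two-storage} is the bound $D\geq f(N)$. Otherwise, let $\sigma=2N\mu\in[2,N)$, so that $r=M(\sigma-2)/2$. Put $y=\sigma$ if $M=2$, and $y=\sigma-1$ if $M\geq3$. Let $\phi$ be the linear interpolation of $1/y$ at the positive integers:
\begin{align}
\phi(y)=\frac{2k+1-y}{k(k+1)},\qquad k=\lfloor y\rfloor.
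\end{align}
For integers $t\geq2$, we have $f(t)-1=\frac1t$ if $M=2$, and $f(t)-1\leq\frac{1}{t-1}$ in general. The corner points with $K=1$ and the convexity of $\Dh$ thus give $\Dh(2\mu)\leq1+\phi(y)$. It remains to show that $x=D-1\geq\phi(y)$. Since $\phi\leq1$, we may assume $x<1$.

Theorem~\ref{thm-converse} gives $\frac{r+2}{m}\geq\frac1x+\frac{x}{m^2}$. For $M=2$, the left side equals $y$. For $M=3$, it equals $1+\frac34(\sigma-2)\leq y$. For $M\geq4$, it is at most $\frac23y$, so that $y\geq\frac{3}{2x}$. In all three cases $y\geq\frac1x+\frac x4$. Hence
\begin{align}
y+k(k+1)x\geq\frac1x+\Big(k+\frac12\Big)^2x\geq2k+1,
\end{align}
which is $x\geq\phi(y)$. This proves \eqref{two-storage}.

For tightness, let $M=2$. Theorem~\ref{thm-code} with $(t,K)=(N,1)$ gives $D^*(\frac12)\leq1+\frac1{N-1}$. On the other hand, $\Dh(\frac\lambda2)\geq\Db(\frac\lambda2)=1+\frac{2}{\lambda N}$, which is larger when $N>\frac{2}{2-\lambda}$. This completes the proof of Theorem~\ref{thm-two}.

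\section{Achieving the Benchmark Curve}\label{sec-curve}
In this section, we prove Theorem~\ref{thm-curve}. As a function of $r$, the curve $\Db$ is convex, with value $M$ and slope $-\frac m2$ at $r=0$. If $M\geq2N$, then $\frac m2>N-1$, and \eqref{tian} gives $D^*>\Db$ for all small $r>0$. This proves necessity.

Now let $M\leq2N-1$. For $M=N=2$, the single-round linear scheme in \cite[Section~3.2.2]{SJmulti} achieves $D=\frac32$ at $\mu=\frac34$, where $r=1$. This point lies on the tangent to $\Db$ at $r=0$, so memory sharing covers $r\leq1$. It also covers $r\geq1$, since $\frac32$ is the minimum of $\Db$. We exclude this case from now on.

We measure storage by $y=r+1$. Let $n_0=\lceil m/2\rceil+1$, which is at most $N$ by assumption. Let $\mathcal F$ consist of the fractions $d/K$ with integers $d,K\geq1$ and $d+K\leq n_0$, together with the integers $n_0,\dots,N-1$. If $M=2$, we remove $1$ from $\mathcal F$. Since $n_0-1\leq m$, Theorem~\ref{thm-code} with $t=d+K$ achieves
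\begin{align}\label{points}
y=\frac{md}{K},\qquad D=1+\frac my,\qquad\text{for each }\frac dK\in\mathcal F.
\end{align}
The largest such $y$ is $y_{\max}=m(N-1)$. The smallest is $y_{\min}=2$ if $M=2$ or $M$ is odd, and $y_{\min}=2-\frac2M$ otherwise. We show that memory sharing among these points and the two ends of the benchmark curve never exceeds $\Db$.

\subsection{Low Storage: $y\leq y_{\min}$}
The segment from $(y,D)=(1,M)$ to the point \eqref{points} at $y_{\min}$ has slope $-m/y_{\min}\leq-m/2$. It lies on or below the tangent to $\Db$ at $r=0$, and hence on or below $\Db$.

\subsection{High Storage: $y\geq y_{\max}$}
At $y_{\max}$, we have $N\mu=N-\frac NM$ and $D=\frac{N}{N-1}=f(N)+\frac{N^{-m}}{N-1}$. The tangent to $\Db$ at $\mu=1$ takes the value $f(N)+\frac1M\sum_{i=1}^miN^{-i}$ there. So our point is on or below this tangent provided that
\begin{align}
(N-1)\sum_{i=1}^miN^{m-i}\geq M.
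\end{align}
For $M\geq3$, the sum is at least $m+(m-1)N\geq M$. For $M=2$, we have $N-1\geq2$. Thus the segment from our point to full replication lies on or below $\Db$.

\subsection{Intermediate Storage: $y_{\min}\leq y\leq y_{\max}$}
Let $d_1/K_1<d_2/K_2$ be consecutive elements of $\mathcal F$ in lowest terms, with storage values $y_1<y_2$. Put $u=d_1K_2$. We claim that
\begin{align}\label{spacing}
\frac{y_2}{y_1}=\frac{u+1}{u},\qquad 2u+1\geq\frac m2.
\end{align}
If $d_2/K_2\geq n_0$, the two elements are the integers $u\geq n_0-1$ and $u+1$, and the claim is clear. Otherwise, $\frac{d_1}{d_1+K_1}$ and $\frac{d_2}{d_2+K_2}$ are neighbors in the Farey sequence of order $n_0$. Such neighbors have determinant $1$, and their denominators sum to more than $n_0$ \cite[Theorems~28 and~30]{HW}. Hence $d_2K_1=u+1$, and
\begin{align}
2u+1=d_1K_2+d_2K_1\geq(d_1+K_2-1)+(d_2+K_1-1)\geq n_0-1\geq\frac m2.
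\end{align}
This proves \eqref{spacing}. Since $u\geq1$, we get $(2u+1)^2\geq\max\{9,m^2/4\}\geq\max\{9,M\}$.

For $y\in[y_1,y_2]$, memory sharing achieves $\hat D=1+m(y_1+y_2-y)/(y_1y_2)$. Using $y(y_1+y_2-y)\leq(y_1+y_2)^2/4$,
\begin{align}\label{chord}
\frac{m}{\hat D-1}\geq y\,\frac{4y_1y_2}{(y_1+y_2)^2}=y-\frac{y}{(2u+1)^2}\geq y-\frac{y}{\max\{9,M\}}.
\end{align}
For the benchmark curve, the bound $(1+\rho)^m-1\geq m\rho+\binom m2\rho^2$ gives
\begin{align}\label{bench}
\frac{m}{\Db-1}=m\rho+\frac{m\rho}{(1+\rho)^m-1}\leq y-\Gamma,\qquad\text{where }\ \Gamma=\frac rM+\frac{(M-2)r}{2M+(M-2)r}.
\end{align}
If $M\leq3$, then $r\geq1$, so $\Gamma\geq\frac r3\geq\frac y6$. If $M\geq4$, then $r\geq\frac12$ and $M-2\geq\frac M2$, so $\Gamma\geq\frac rM+\frac19$. In both cases $\Gamma\geq y/\max\{9,M\}$. Comparing \eqref{chord} with \eqref{bench} gives $\hat D\leq\Db$, which completes the proof of Theorem~\ref{thm-curve}.

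\end{document}
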